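# Uniformly Sparse Iterates of Squared $\ell_1$-Norm Regularized Kaczmarz Algorithms for High-Order Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Kaczmarz algorithms are designed to recover sparse tensors, but their convergence theory does not say whether the tensors they compute are sparse. We study this question for the regularizer $\lambda\|\cdot\|_1^p$ of Henneberger and Qin, and find that the answer singles out $p=2$. Consider a Gaussian t-product system of any order, with $d$ equations and $n\gg d$ unknowns. With high probability, every iterate for $p=2$ has $O(\lambda^{-1}\log n+d\log^4n)$ nonzero entries, simultaneously for all right-hand sides, step sizes, control sequences and momentum rules. This is sharp up to logarithmic factors. For the Fourier transform and $d\log^2n\ll\lambda^{-1}\ll n$, every nonzero iterate has $(1+o(1))\lambda^{-1}\log(\lambda n)$ nonzero entries. As a consequence, the algorithm admits much longer steps and has a convergence rate that is independent of the data and only polylogarithmic in $n$. Uniform sparsity, long steps and data-independent rates all fail for every $p\ne2$.

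## 1 Introduction

The Kaczmarz algorithm [1] solves a linear system by visiting one equation at a time. Its randomized version converges at a rate determined by the matrix alone [2]. Inserting a soft thresholding step gives the sparse Kaczmarz method [3], which minimizes $\lambda\|\mathbf x\|_1+\frac12\|\mathbf x\|_2^2$ over the solution set. This method and its full-batch counterpart converge linearly [4, 5], but the rates depend on the unknown solution. Moreover, the known guarantees are governed by the norms of entire rows or of the entire matrix, even when few unknowns are active.

These methods have been carried over to tensor systems under the t-product [6, 7]. Henneberger and Qin [8] treated tensors of arbitrary order and proposed the model
$$\min_{\mathcal X}\ f(\mathcal X):=\lambda\|\mathcal X\|_1^p+\tfrac12\|\mathcal X\|_F^2\quad\text{s.t.}\quad\mathcal A*_L\mathcal X=\mathcal B.\tag{1}$$
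For $p>1$, the threshold depends on the tensor being thresholded [9]. However, a solution $\hat{\mathcal X}$ of (1) also solves the model with $p=1$ and weight $p\lambda\|\hat{\mathcal X}\|_1^{p-1}$. The power therefore produces no new solutions, and any benefit must come from the way the threshold adapts. This leads to a basic question: *how many entries survive the threshold?*

For $p=1$ there is no general bound, since the objective is an elastic net penalty, which can select every variable [10]. Sparsity of iterates has been proved for other soft thresholding methods by assuming a sparse ground truth and tuning the thresholds to it [11, 12]. It can also be imposed by hard thresholding, at the cost of convexity [13]. To the best of our knowledge, no bound valid for all data is known for a convex regularized Kaczmarz algorithm.

In this paper, we prove such a bound for $p=2$. We show that the proximal operator is sparse on the whole row space of a Gaussian tensor, so the result does not depend on how an algorithm moves in that space. The main tool is a uniform estimate for the largest entries of vectors in the row space. Related estimates are due to Bartl and Mendelson [14] for Gaussian matrices and to Cherapanamjeri and Nelson [15] for randomized Hadamard transforms. We borrow from [15] the idea of conditioning on groups of coefficients in decreasing order of magnitude.

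Our contributions are the following.

1. For $p=2$, we bound the support size of every iterate and every solution, for general transforms $L$. For the Fourier transform, we determine this size asymptotically over a wide range of $\lambda$.
2. We deduce a dual Lipschitz constant that depends only polylogarithmically on the number of unknowns. This gives data-independent convergence rates for the block and accelerated algorithms.
3. We show that these properties fail for every other power. We also show that the closed-form threshold in [8] differs from the proximal operator and produces dense iterates.

Section 2 fixes notation. Section 3 contains the sparsity results, and Section 4 the convergence analysis. Section 5 treats acceleration, other powers and the closed form. Sections 6 and 7 give a discussion and conclusions. Longer proofs are in the Appendix.

## 2 Preliminaries

Tensors are written in calligraphic letters and vectors in bold. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $C$ denotes an absolute constant that may change from line to line. Let $\mathcal A\in\mathbb R^{n_1\times n_2\times\cdots\times n_m}$ and $\mathcal X\in\mathbb R^{n_2\times l\times n_3\times\cdots\times n_m}$. We merge the last $m-2$ indices into one index $u$, and call a fiber along $u$ a tube.

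| Notation | Explanation |
|---|---|
| $J=n_3\cdots n_m$ | length of a tube ($J=1$ for matrices) |
| $n=n_2J$, $d=n_1J$ | numbers of unknowns and equations in each of the $l$ lateral slices |
| $\mathbf z_u$ | $u$-th column of a lateral slice $\mathbf z\in\mathbb R^{n_2\times J}\cong\mathbb R^n$ |
| $\lVert\cdot\rVert_0$ | number of nonzero entries |
| $\lVert\cdot\rVert_{(s)}$ | sum of the $s$ largest absolute values |
| $\xi$, $\boldsymbol\xi$ | standard Gaussian variable, standard Gaussian vector in $\mathbb R^{n_2}$ |
| $Q(t)$, $\Psi(t)$ | $\mathbb P(\lvert\xi\rvert>t)$ and $\mathbb E(\lvert\xi\rvert-t)_+$ |
| $\kappa$ | $1/(2\lambda)$ |

*Table 1: Main notation.*

**Definition 2.1** (cf. [8]). A **transform** $L$ multiplies every tube by a matrix $W\in\mathbb C^{J\times J}$ with $WW^*=\rho I$. The product $\mathcal A*_L\mathcal X$ is obtained by transforming both factors, multiplying corresponding frontal slices, and transforming back. We assume that the set of rows of $W$ is closed under conjugation, so products of real tensors are real. Rescaling $W$ only rescales the product, so we take $\rho=J$. The **coherence** of $L$ is $\mu=\max_{\omega,u}|W_{\omega u}|^2\in[1,J]$.

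This covers the Fourier transform ($\mu=1$), the discrete cosine transform ($\mu\le2^{m-2}$) and orthogonal wavelet transforms.

We write $A\mathcal X=\mathcal A*_L\mathcal X$. The adjoint is $A^\top\mathcal Y=\mathcal A^**_L\mathcal Y$, and its range is the row space $R(\mathcal A)$. Both maps act on each lateral slice separately. For a slice $\mathbf y\in\mathbb R^{n_1\times J}\cong\mathbb R^d$, put
$$\hat{\mathbf y}_\omega=J^{-1/2}\sum_uW_{\omega u}\mathbf y_u,\qquad \sigma_u(\mathbf y)^2=\sum_\omega|W_{\omega u}|^2\|\hat{\mathbf y}_\omega\|_2^2 .$$
Each $\sigma_u$ is a seminorm, and
$$\sum_u\sigma_u(\mathbf y)^2=J\|\mathbf y\|_2^2,\qquad\sigma_u(\mathbf y)\le\sqrt\mu\,\|\mathbf y\|_2.\tag{2}$$
In particular, $\sigma_u(\mathbf y)=\|\mathbf y\|_2$ for all $u$ when $\mu=1$.

**Definition 2.2.** The **Gaussian profile** $\Gamma:[0,n_2]\to\mathbb R$ is given by $\Gamma(0)=0$ and, for $s=n_2Q(t)$ with $t\ge0$,
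$$\Gamma(s)=n_2\mathbb E\big[|\xi|\mathbf 1_{|\xi|>t}\big]=st+n_2\Psi(t)=n_2\sqrt{2/\pi}\,e^{-t^2/2}.$$

With $\beta=\sqrt{2\log(en_2)}$, we have
$$\Gamma'(s)=t,\qquad\Gamma''=-1/\Gamma,\qquad\Gamma(s)\le\beta s\quad(s\ge1).\tag{3}$$
The identities follow by differentiation. For the inequality, $Q(t)\le e^{-t^2/2}$ gives $\Gamma(1)\le\int_0^1\sqrt{2\log(n_2/s)}\,ds\le\beta$, and $\Gamma$ is concave. Since $\Gamma$ is increasing, it is $1/\Gamma(N)$-strongly concave on $[0,N]$.

## 3 Sparsity of the Iterates

### 3.1 Proximal Operator of $\ell_1^p$

For real $p\ge1$, write $\operatorname{prox}=\operatorname{prox}_{\lambda\|\cdot\|_1^p}=\nabla f^*$, where $f^*$ is the convex conjugate. The following description is known; see [9].

**Lemma 3.1.** *The tensor $\mathcal X=\operatorname{prox}(\mathcal Z)$ is characterized by*
$$\mathcal X=\operatorname{sign}(\mathcal Z)\odot(|\mathcal Z|-\theta)_+,\qquad\theta=p\lambda\|\mathcal X\|_1^{p-1}.$$
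*If $p>1$ and $\mathcal Z\ne0$, then $0<\theta<\|\mathcal Z\|_\infty$. If $p=2$ and $\mathcal X$ has support $T$ and sign tensor $\mathcal S$, then*
$$\|\mathcal X\|_1=\kappa\theta,\qquad\theta=\frac{\langle\mathcal S,\mathcal Z\rangle}{|T|+\kappa},\qquad\mathcal X=P_T\mathcal Z-\theta\mathcal S,\tag{4}$$
*where $P_T$ is the coordinate projection onto $T$.*

*Proof.* The optimality condition is $\mathcal Z-\mathcal X\in\theta\,\partial\|\mathcal X\|_1$, which characterizes soft thresholding at level $\theta$. For $p>1$, $\mathcal X=0$ forces $\theta=0$ and hence $\mathcal Z=0$. Summing $|\mathcal X|=|\mathcal Z|-\theta$ over $T$ gives (4). ∎

**Remark 3.2.** The closed form in [8, Lemma 3.1] sums the last identity over all entries, which presumes that none is cut off by the threshold. For $p=2$, $\lambda=\frac12$ and $\mathbf z=(1,0)$, it returns $(\frac23,0)$, whereas $\operatorname{prox}(\mathbf z)=(\frac12,0)$. We use the exact operator, and return to the closed form in Section 5.3.

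> **Algorithm 1** (block $\ell_1^p$ regularized Kaczmarz [8], with a constant step).
>
> **Input:** $\mathcal A$, $\mathcal B$, $\lambda$, $p$, a step size $\eta$, a partition of $[n_1]$ into $M$ blocks, and $\mathcal Z^{(0)}\in R(\mathcal A)$.
>
> **For** $k=0,1,\dots$
> 1. Set $\mathcal X^{(k)}=\operatorname{prox}(\mathcal Z^{(k)})$.
> 2. Choose a block $\tau$ of horizontal slices.
> 3. Set $\mathcal Z^{(k+1)}=\mathcal Z^{(k)}+\eta\,\mathcal A(\tau)^**_L\big(\mathcal B(\tau)-\mathcal A(\tau)*_L\mathcal X^{(k)}\big)$.

Every $\mathcal Z^{(k)}$ lies in $R(\mathcal A)$. This remains true with variable steps, line searches, momentum or noisy data. The solution $\hat{\mathcal X}$ is also the image under $\operatorname{prox}$ of a point of $R(\mathcal A)$. It is therefore enough to study $\operatorname{prox}$ on this subspace.

### 3.2 Row Space of a Gaussian Tensor

**Theorem 3.3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal A$ have independent standard Gaussian entries, let $n\ge3$, and assume*
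$$D:=C_0\,d\log^2n\le n/500 .$$
*With probability at least $1-n^{-3}$, for every $\mathbf y\in\mathbb R^d$ there are $e_1,\dots,e_J\ge0$ with $\sum_ue_u^2\le D\|\mathbf y\|_2^2$ such that $\mathbf z=A^\top\mathbf y$ satisfies*
$$\Big|\,\|\mathbf z_u\|_{(s)}-\sigma_u(\mathbf y)\Gamma(s)\Big|\le e_u\sqrt s\qquad(u\in[J],\ s=0,\dots,n_2).\tag{5}$$

The proof is in Appendix A. **In all remaining results, we keep these assumptions and fix a tensor $\mathcal A$ satisfying (5).** We also discard the null event that $R(\mathcal A)$ lies in a coordinate hyperplane. Any further randomness comes only from the choice of blocks.

Taking $s=n_2$ in (5) gives $\|\mathbf z_u\|_2+e_u\ge\sqrt{2n_2/\pi}\,\sigma_u(\mathbf y)$. Since $\sqrt{2/\pi}-\sqrt{1/500}>\frac34$, it follows from (2) that
$$\|A^\top\mathbf y\|_2\ge\tfrac34\sqrt n\,\|\mathbf y\|_2.\tag{6}$$
Thus (1) is feasible for every $\mathcal B$.

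### 3.3 Uniform Sparsity for $p=2$

By (4), the total excess over the threshold equals $\kappa\theta$. Many entries can therefore survive only if most of them are nearly equal in magnitude. The strong concavity of $\Gamma$ rules this out.

**Theorem 3.4.** *Let $p=2$ and $\lambda\ge\sqrt\mu/n$. For every $\mathcal Z=A^\top\mathcal Y$,*
$$\|\operatorname{prox}(\mathcal Z)\|_0\le N_l:=C_1\big(\lambda^{-1}\log n+d\,l\log^4n\big),$$
*where $C_1\ge C_0$ is an absolute constant. Each lateral slice has at most $N_1$ nonzero entries, and the threshold satisfies*
$$\|\mathcal Y\|_F^2\le4l\theta^2.\tag{7}$$
*Conversely, some $\mathcal Z\in R(\mathcal A)$ has $\|\operatorname{prox}(\mathcal Z)\|_0\ge dl$.*

*Proof.* Assume $\mathcal Z\ne0$, so that $\theta>0$. Let $\mathbf x,\mathbf y,\mathbf z$ be corresponding lateral slices of $\operatorname{prox}(\mathcal Z),\mathcal Y,\mathcal Z$, and write $\sigma_u=\sigma_u(\mathbf y)$.

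We first bound $\mathbf y$. By (5) with $s=n_2$,
$$\sqrt{2/\pi}\,n_2\sigma_u-\sqrt{n_2}\,e_u\le\|\mathbf z_u\|_1\le n_2\theta+\|\mathbf x_u\|_1 .$$
Multiply by $\sigma_u$ and sum over $u$. Using (2), the Cauchy–Schwarz inequality and $\|\mathbf x\|_1\le\kappa\theta$, we get
$$\tfrac34n\|\mathbf y\|_2^2\le(n+\sqrt\mu\,\kappa)\,\theta\|\mathbf y\|_2\le\tfrac32n\theta\|\mathbf y\|_2 .$$
Hence $\|\mathbf y\|_2\le2\theta$, which proves (7).

Next, consider a column with $\nu_u:=\|\mathbf x_u\|_0\ge2$, and let $s=\lfloor\nu_u/2\rfloor$. Since $\nu_u\theta\le\|\mathbf z_u\|_{(\nu_u)}$,
$$\begin{aligned}\|\mathbf x_u\|_1&\ge\|\mathbf z_u\|_{(s)}-s\theta\ \ge\ \|\mathbf z_u\|_{(s)}-\frac s{\nu_u}\|\mathbf z_u\|_{(\nu_u)}\\&\ge\sigma_u\Big(\Gamma(s)-\frac s{\nu_u}\Gamma(\nu_u)\Big)-2e_u\sqrt{\nu_u}.\end{aligned}$$
By (3), the bracket is at least $s(\nu_u-s)/(2\Gamma(\nu_u))\ge\nu_u/(9\beta)$. Therefore
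$$\nu_u\theta\le\|\mathbf z_u\|_{(\nu_u)}\le\beta\sigma_u\nu_u+e_u\sqrt{\nu_u}\le9\beta^2\|\mathbf x_u\|_1+19\beta^2e_u\sqrt{\nu_u}.$$
Let $\nu$ be the sum of $\nu_u$ over these columns. Since $\sum_ue_u^2\le4D\theta^2$, summation gives
$$\nu\le9\beta^2\frac{\|\mathbf x\|_1}\theta+38\beta^2\sqrt{D\nu}\le9\beta^2\frac{\|\mathbf x\|_1}\theta+\frac\nu2+722\beta^4D .$$
The other columns contain at most $J$ nonzero entries in total, so
$$\|\mathbf x\|_0\le18\beta^2\|\mathbf x\|_1/\theta+1444\beta^4D+J .$$
The ratios $\|\mathbf x\|_1/\theta$ add up to $\kappa$ over the $l$ slices. This proves both upper bounds.

Finally, $R(\mathcal A)$ has dimension $dl$ by (6). A vertex of the polytope $\{\mathcal Z\in R(\mathcal A):\|\mathcal Z\|_\infty\le1\}$ has at least $dl$ entries equal to $\pm1$. All of them survive, because $\theta<1$. ∎

The theorem does not follow from a restricted isometry property. If $J=l=1$ and the matrix has entries $\pm1$, then all $n$ entries of any row survive.

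The next result shows that the term $\lambda^{-1}\log n$ is also necessary. For small $\lambda$, all nonzero iterates have nearly the same support size.

**Theorem 3.5.** *Let $p=2$, $\mu=l=1$ and $\lambda n\ge4$. Let $\theta_*$ solve $\theta_*=2\lambda n\Psi(\theta_*)$, and put $N_*=nQ(\theta_*)$. For every nonzero $\mathcal Z\in R(\mathcal A)$, the number $N=\|\operatorname{prox}(\mathcal Z)\|_0$ satisfies*
$$|N-N_*|\le7(\lambda D)^{1/4}\max\{N,N_*\}.$$
*In particular, if $\lambda n\to\infty$ and $\lambda d\log^2n\to0$, then uniformly in $\mathcal Z$,*
$$N=(1+o(1))\,\lambda^{-1}\log(\lambda n).$$

The proof is in Appendix B.

## 4 Convergence Analysis

In this section, we turn sparsity into convergence guarantees. Consider the dual objective
$$g(\mathcal Y)=f^*(A^\top\mathcal Y)-\langle\mathcal B,\mathcal Y\rangle .$$
With $\mathcal X=\operatorname{prox}(A^\top\mathcal Y)$, its gradient is $A\mathcal X-\mathcal B$. Writing $\mathcal Z^{(k)}=A^\top\mathcal Y^{(k)}$ turns Algorithm 1 into block coordinate descent, as in [16]:
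$$\mathcal Y^{(k+1)}=\mathcal Y^{(k)}-\eta\nabla_\tau g(\mathcal Y^{(k)}).$$
Here $\nabla_\tau g$ is the gradient with the slices outside $\tau$ set to zero. A minimizer $\hat{\mathcal Y}$ satisfies $\hat{\mathcal X}=\operatorname{prox}(A^\top\hat{\mathcal Y})$ and $g(\hat{\mathcal Y})=-f(\hat{\mathcal X})$. Since $f$ is $1$-strongly convex,
$$g(\mathcal Y)-g(\hat{\mathcal Y})=f(\hat{\mathcal X})-f(\mathcal X)-\langle A^\top\mathcal Y,\hat{\mathcal X}-\mathcal X\rangle\ge\tfrac12\|\mathcal X-\hat{\mathcal X}\|_F^2.\tag{8}$$

The usual Lipschitz constant for $\nabla g$ is $\|A\|^2$, which is at least $9n/16$ by (6). For the rest of this section, let $p=2$ and $\lambda\ge\sqrt\mu/n$.

**Lemma 4.1.** *The gradient $\nabla g$ is globally Lipschitz with constant*
$$\Lambda:=6\mu N_1\log(en)\le C\mu\big(\lambda^{-1}\log^2n+d\log^5n\big).$$

*Proof.* By Lemma 3.1, the tensors $\mathcal Z$ for which $\operatorname{prox}(\mathcal Z)$ has a given sign tensor $\mathcal S$ are described by linear inequalities. On this convex set, $\operatorname{prox}$ is the linear map
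$$H=P_T-\frac{\mathcal S\langle\mathcal S,\cdot\rangle}{|T|+\kappa},\qquad0\preceq H\preceq P_T .$$
Any segment in the dual space thus splits into finitely many intervals on which $\nabla g$ is affine, with linear part $AHA^\top\preceq AP_TA^\top$. By Theorem 3.4, each $T$ that occurs has at most $N_1$ elements in each lateral slice.

It remains to bound $P_TA^\top$ on one slice. Let $\mathbf w=A^\top\mathbf v$. By (3) and (5) applied to $\mathbf v$, the $j$-th largest absolute value in $\mathbf w_u$ is at most
$$\|\mathbf w_u\|_{(j)}/j\le\beta\sigma_u(\mathbf v)+e_u/\sqrt j .$$
Squaring and summing gives
$$\|P_T\mathbf w\|_2^2\le2\beta^2\mu N_1\|\mathbf v\|_2^2+2\log(en_2)D\|\mathbf v\|_2^2\le\Lambda\|\mathbf v\|_2^2,$$
where we used $D\le N_1$. ∎

**Theorem 4.2.** *The following hold for every $\mathcal B$.*

1. *If $0<\eta<2/\Lambda$ and the blocks are chosen cyclically, then $\mathcal X^{(k)}\to\hat{\mathcal X}$ from every $\mathcal Z^{(0)}\in R(\mathcal A)$.*
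2. *If $\eta=1/\Lambda$, $\mathcal Z^{(0)}=0$ and the blocks are chosen independently and uniformly, then*
$$\mathbb E\|\mathcal X^{(k)}-\hat{\mathcal X}\|_F^2\le\frac{K}{1+k/M}\,\|\hat{\mathcal X}\|_F^2,$$
*where $K:=19\,l\lambda^2\Lambda N_l\le C\mu l(1+\lambda dl)^2\log^9n$.*

The ratio $k/M$ counts passes over the system. The constant $K$ involves neither the scale, the sparsity nor the smallest entry of the solution.

The step in [8] is $t/\|\mathcal A(\tau)\|_F^2$. For a single slice and the recommended value $t=1$, it is about $1/n$. Such steps are slow for every nonzero right-hand side.

**Proposition 4.3.** *Let $0<\eta\le1/\Lambda$ and $\mathcal Z^{(0)}=0$, and choose the blocks independently and uniformly. Then*
$$\mathbb E\|A\mathcal X^{(k)}-\mathcal B\|_F\ge\big(1-\eta\Lambda(1+2k/M)\big)\|\mathcal B\|_F .$$

Both results are proved in Appendix C.

## 5 Extensions

### 5.1 Accelerated Kaczmarz

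Lemma 4.1 is global, so it also applies at the extrapolated points used by momentum methods. Consider the accelerated variant of [8] with one block, which for $p=1$ is a form of the method in [17]. Starting from $\gamma_0=1$ and $\mathcal Z^{(0)}=\tilde{\mathcal Z}^{(0)}=0$, it sets
$$\begin{aligned}\gamma_{k+1}&=\tfrac12\Big(1+\sqrt{1+4\gamma_k^2}\Big),\\ \tilde{\mathcal Z}^{(k+1)}&=\mathcal Z^{(k)}+\eta A^\top\big(\mathcal B-A\operatorname{prox}(\mathcal Z^{(k)})\big),\\ \mathcal Z^{(k+1)}&=\tilde{\mathcal Z}^{(k+1)}+\tfrac{\gamma_k-1}{\gamma_{k+1}}\big(\tilde{\mathcal Z}^{(k+1)}-\tilde{\mathcal Z}^{(k)}\big).\end{aligned}$$

**Corollary 5.1.** *Let $p=2$, $\lambda\ge\sqrt\mu/n$ and $\eta=1/\Lambda$. For every $\mathcal B$ and $k\ge1$,*
$$\|\operatorname{prox}(\tilde{\mathcal Z}^{(k)})-\hat{\mathcal X}\|_F\le\frac{2\sqrt K}{k+1}\|\hat{\mathcal X}\|_F .$$

*Proof.* The iteration is the accelerated gradient method applied to $g$. For a convex function with $\Lambda$-Lipschitz gradient, its objective gap after $k$ steps from the origin is at most $2\Lambda\|\hat{\mathcal Y}\|_F^2/(k+1)^2$ [18, Theorem 4.4]. Theorem 3.4 gives
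$$\|\hat{\mathcal Y}\|_F^2\le16\,l\lambda^2\|\hat{\mathcal X}\|_1^2\le16\,l\lambda^2N_l\|\hat{\mathcal X}\|_F^2.\tag{9}$$
The claim now follows from (8). ∎

### 5.2 Other Powers

**Proposition 5.2.** *Let $p\ge1$ be real with $p\ne2$, and let $\lambda>0$.*

1. *There is a $\mathcal B$ whose solution $\hat{\mathcal X}$ has no zero entry.*
2. *This $\mathcal B$ can be chosen so that, for every $\eta\ge4/n$, every starting point and every control sequence, Algorithm 1 converges to $\hat{\mathcal X}$ only if it lands exactly on $\hat{\mathcal X}$ after finitely many steps.*
3. *For every $\eta>0$, $k$ and $\varepsilon>0$, there is a $\mathcal B\ne0$ such that $\|\mathcal X^{(k)}-\hat{\mathcal X}\|_F\ge(1-\varepsilon)\|\hat{\mathcal X}\|_F$ for $\mathcal Z^{(0)}=0$ and every control sequence.*

*Proof.* Choose $\mathcal Z_0\in R(\mathcal A)$ with no zero entry, and put $\mathcal X_c=\operatorname{prox}(c\mathcal Z_0)$ for $c>0$. Let $c\to\infty$ if $p<2$, and $c\to0$ if $p>2$. The threshold is at most $p\lambda(c\|\mathcal Z_0\|_1)^{p-1}=o(c)$, so $\mathcal X_c/c\to\mathcal Z_0$. Since $c\mathcal Z_0\in\partial f(\mathcal X_c)\cap R(\mathcal A)$, the tensor $\mathcal X_c$ solves (1) for $\mathcal B=A\mathcal X_c$. This proves part 1.

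Near $\mathcal X_c$ the function $f$ is smooth, and
$$\nabla^2f(\mathcal X_c)=I+p(p-1)\lambda\|\mathcal X_c\|_1^{p-2}\mathcal S\langle\mathcal S,\cdot\rangle\to I .$$
Fix $c$ such that $\nabla^2f^*\succeq\frac89I$ on a ball around $c\mathcal Z_0$. If $\mathcal X^{(k)}\to\mathcal X_c$, then for large $k$ we have $\mathcal Z^{(k)}=\nabla f(\mathcal X^{(k)})\to c\mathcal Z_0$. Hence, with $\mathcal G=\nabla_\tau g(\mathcal Y^{(k)})$, for all large $k$,
$$g(\mathcal Y^{(k+1)})-g(\mathcal Y^{(k)})\ge-\eta\|\mathcal G\|_F^2+\tfrac49\eta^2\|A^\top\mathcal G\|_F^2\ge\eta\Big(\frac{\eta n}4-1\Big)\|\mathcal G\|_F^2\ge0,$$
where we used (6). The nonnegative gap (8) is thus eventually nondecreasing and tends to zero. It must vanish for large $k$, which proves part 2.

For part 3, use the data $c\mathcal B_0$ with $\mathcal B_0\ne0$, and take the opposite limit in $c$. If $\mathcal Z=O(c)$ and $p>1$, then Lemma 3.1 gives
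$$\|\operatorname{prox}(\mathcal Z)\|_1\le\big(\|\mathcal Z\|_\infty/(p\lambda)\big)^{1/(p-1)}=o(c).$$
If $p=1$, then $\operatorname{prox}(\mathcal Z)=0$ for small $c$. By induction, $\mathcal Z^{(j)}=O(c)$ and $\mathcal X^{(j)}=o(c)$ for $j\le k$. On the other hand, $\|\hat{\mathcal X}\|_F\ge c\|\mathcal B_0\|_F/\|A\|$. ∎

### 5.3 The Closed-Form Threshold

For $l=1$ and $p\in\{2,3,4\}$, the closed form of [8, Lemma 3.1] soft-thresholds $\mathcal Z$ at level $p\lambda h^{p-1}$, where $h\ge0$ solves $pn\lambda h^{p-1}+h=\|\mathcal Z\|_1$. This level never exceeds $\|\mathcal Z\|_1/n$, however large $\lambda$ is.

**Proposition 5.3.** *Let $\mu=l=1$, and let $D/n$ be smaller than a suitable absolute constant. Run Algorithm 1 with the closed form in place of $\operatorname{prox}$. For every $\lambda>0$ and $p\in\{2,3,4\}$, every nonzero iterate has at least $0.42\,n$ nonzero entries. The same holds for every nonzero limit point of the iterates.*

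The proof is in Appendix B. The experiments in [8] have $n_1\ge n_2$ and lie outside this regime.

## 6 Discussion

**Parameter Selection.** Theorem 3.4 places no upper bound on $\lambda$, so it is compatible with exact recovery. Lai and Yin [5] proved that the model with $p=1$ recovers an $s$-sparse $\mathcal X_0$ if its weight is at least $10\|\mathcal X_0\|_\infty$ and a multiple of $A$ has restricted isometry constant $\delta_{2s}\le0.4404$. For $p=2$, the equivalent weight is $2\lambda\|\mathcal X_0\|_1$, so $\lambda=5$ suffices under the same condition. In contrast, in the asymptotic regime of Theorem 3.5, every nonzero solution has more than $d$ nonzero entries. There $\lambda$ prescribes the support size, and sparser tensors cannot be recovered.

**Computational Complexity.** By (4), $\kappa\theta=\max_s(\|\mathcal Z\|_{(s)}-s\theta)$. Hence $\theta=\max_s\|\mathcal Z\|_{(s)}/(s+\kappa)$, and the exact operator costs one sort. To compare step sizes, take the Fourier transform with $l=1$ and $\lambda=1/d$. With $\eta=1/\Lambda$, any fixed relative accuracy is reached in expectation within $O(\log^9n)$ passes, for every $\mathcal B$. With $\eta=1/n$ and $\Lambda\le n/4$, halving the expected residual takes $\Omega(n_2/(n_1\log^5n))$ passes, for every $\mathcal B\ne0$. We have not optimized the constants or tested the method numerically, so $\Lambda$ should be read as a scaling law.

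## 7 Conclusions and Future Works

For Gaussian tensor systems, the square is the only power of the $\ell_1$-norm whose proximal operator is sparse on the whole row space. We bounded the support size sharply up to logarithmic factors, and determined it asymptotically for small $\lambda$. This property yields long steps and data-independent convergence rates, neither of which is available for any other power. It remains to find the correct logarithmic factor between the bounds $dl$ and $dl\log^4n$, and to identify the non-Gaussian measurements for which uniform sparsity holds.

## Appendix A. Proof of Theorem 3.3

We use Gaussian concentration [19, Theorems 5.5 and 5.6]: a $b$-Lipschitz function of a standard Gaussian vector, once centered, is sub-Gaussian with variance proxy $b^2$. In particular, it exceeds its mean by $bt$ with probability at most $e^{-t^2/2}$. The hypotheses imply $n\ge500$ and $n_1\le n_2$.

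**Step 1: the law of $A^\top\mathbf y$.** Group each row of $W$ with its conjugate. This splits $\mathbb R^d$ orthogonally into at most $J$ subspaces, each of dimension at most $2n_1$. We call the projections of $\mathbf y$ onto these subspaces its *components*.

Let $\hat A_\omega$ be the frontal slices of $\mathcal A$ after the unitary transform $U=W/\sqrt J$. They are standard real Gaussian matrices for real rows and standard complex Gaussian matrices otherwise. Different groups are independent. For $\mathbf z=A^\top\mathbf y$, we have $\hat{\mathbf z}_\omega=\sqrt J\hat A_\omega^*\hat{\mathbf y}_\omega$. For fixed $\mathbf y$, therefore, $\mathbf z$ has the law of a standard Gaussian array whose tubes are multiplied by the real matrix $\sqrt J\,U^*\operatorname{diag}(\|\hat{\mathbf y}_\omega\|_2)U$. This gives three facts.

- The column $\mathbf z_u$ has the law of $\sigma_u(\mathbf y)\boldsymbol\xi$.
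- If every component of $\mathbf y$ has norm at most $a$, then $\mathbf z$ is, in law, a $\sqrt J\,a$-Lipschitz image of a standard Gaussian vector.
- If the nonzero components of $\mathbf y'$ and $\mathbf y''$ lie in disjoint groups, then $A^\top\mathbf y'$ and $A^\top\mathbf y''$ are independent. Moreover, $\sigma_u(\mathbf y'+\mathbf y'')^2=\sigma_u(\mathbf y')^2+\sigma_u(\mathbf y'')^2$.

**Step 2: reduction to a grid.** For $s\in[n_2]$ and $w\ge0$, define
$$F_{s,w}(\mathbf a)=s^{-1/2}\,\mathbb E\|\mathbf a+w\boldsymbol\xi\|_{(s)} .$$
This function is $1$-Lipschitz in $\mathbf a$ and $\sqrt{n_2}$-Lipschitz in $w$. Put
$$\Xi(\mathbf y)^2=\sum_u\max_s\big|F_{s,0}((A^\top\mathbf y)_u)-F_{s,\sigma_u(\mathbf y)}(0)\big|^2 .$$
We will show that $\Xi\le C\sqrt d\log n$ on the unit ball.

With probability at least $1-e^{-n/2}$, we have $\|\mathcal A\|_F\le2\sqrt{n_1n}$, so $\|A\|\le\sqrt J\|\mathcal A\|_F\le2n$. By (2), $\Xi$ is then $3n$-Lipschitz. Fix an orthonormal basis of each component subspace, and round all coordinates toward zero to multiples of $n^{-2}$. This changes $\Xi$ by at most $3$. It thus suffices to treat grid points in the unit ball.

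Each component subspace contains at most $(2n^2+1)^{2n_1}\le n^{6n_1}$ such points. Hence at most $n^{7n_1r}$ grid points have $r$ or fewer nonzero components.

**Step 3: one increment.** Let $\mathbf y',\mathbf y''$ be grid points, each with at most $r$ nonzero components, lying in disjoint groups. Let $a$ be the largest component norm of $\mathbf y''$. With $\mathbf z'=A^\top\mathbf y'$ and $\mathbf z''=A^\top\mathbf y''$, define
$$\zeta_{u,s,w}=F_{s,w}(\mathbf z'_u+\mathbf z''_u)-F_{s,\sqrt{w^2+\sigma_u(\mathbf y'')^2}}(\mathbf z'_u),$$
$$\Theta(\mathbf y',\mathbf y'')^2=\sum_u\ \max_{s,\ 0\le w\le\sqrt J}\zeta_{u,s,w}^2 .$$

Condition on $\mathbf z'$. By Step 1, each $\zeta_{u,s,w}$ is centered and sub-Gaussian with variance proxy $\sigma_u(\mathbf y'')^2$. Restricting $w$ to multiples of $1/n$ changes $\Theta$ by at most $2\sqrt{n_2J}/n\le2$, and leaves at most $n^3$ pairs $(s,w)$. The expected maximum of $\zeta_{u,s,w}^2$ over these pairs is at most $C\sigma_u(\mathbf y'')^2\log n$. By (2),
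$$\mathbb E[\Theta\mid\mathbf z']\le2+C\sqrt{J\log n}\,\|\mathbf y''\|_2\le2+Ca\sqrt{rJ\log n}.$$

Moreover, $\Theta$ is a $1$-Lipschitz function of $\mathbf z''$. Apply concentration with $b=\sqrt J\,a$ and $t=6\sqrt{n_1r\log n}$. Except with probability $n^{-18n_1r}$, we obtain
$$\Theta(\mathbf y',\mathbf y'')\le2+Ca\sqrt{rd\log n}.\tag{10}$$
There are at most $n^{14n_1r}$ pairs for each $r$. Thus (10) holds for all $r\ge1$ and all pairs, except with probability $2n^{-4}$. The total failure probability is at most $2n^{-4}+e^{-n/2}\le n^{-3}$.

**Step 4: summing the increments.** Rank the components of a grid point $\mathbf y$ by decreasing norm. For $i\ge0$, let $\mathbf y^i$ be the sum of those with ranks in $[2^i,2^{i+1})$, and let $a_i$ be the largest of their norms. There are $q\le\log_2(2J)$ such levels. For $i\ge1$, every component with rank in $(2^{i-1},2^i]$ has norm at least $a_i$. Therefore $\sum_i2^ia_i^2\le2\|\mathbf y\|_2^2\le2$.

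For each $i$, take
$$\mathbf y'=\sum_{j<i}\mathbf y^j,\qquad\mathbf y''=\mathbf y^i,\qquad w=\sigma_u\Big(\sum_{j>i}\mathbf y^j\Big)\le\sqrt J .$$
Since $\sigma_u^2$ is additive over groups, the sum over $i$ of the resulting $\zeta_{u,s,w}$ telescopes to $F_{s,0}((A^\top\mathbf y)_u)-F_{s,\sigma_u(\mathbf y)}(0)$. The triangle inequality and (10) with $r=2^i$ yield
$$\Xi(\mathbf y)\le2q+C\sqrt{d\log n}\sum_i2^{i/2}a_i\le2q+C\sqrt{2qd\log n}\le C\sqrt d\log n .$$
By Step 2 and homogeneity, $\Xi(\mathbf y)\le C\sqrt d\log n\,\|\mathbf y\|_2$ for all $\mathbf y$.

**Step 5: replacing the mean by $\Gamma$.** Let $s=n_2Q(t)$, and let $B$ count the entries of $\boldsymbol\xi$ with $|\xi_j|>t$. Then
$$\sum_j|\xi_j|\mathbf 1_{|\xi_j|>t}-(B-s)_+\|\boldsymbol\xi\|_\infty\le\|\boldsymbol\xi\|_{(s)}\le st+\sum_j(|\xi_j|-t)_+ .$$
The variable $B$ has mean $s$ and variance at most $s$. Taking expectations and using the Cauchy–Schwarz inequality gives
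$$0\le\Gamma(s)-\mathbb E\|\boldsymbol\xi\|_{(s)}\le C\sqrt{s\log n}.$$
Thus (5) holds with
$$e_u=\max_s\big|F_{s,0}(\mathbf z_u)-F_{s,\sigma_u(\mathbf y)}(0)\big|+C\sigma_u(\mathbf y)\sqrt{\log n}.$$
By Step 4 and (2), $\sum_ue_u^2\le C_0d\log^2n\,\|\mathbf y\|_2^2$. ∎

## Appendix B. Proofs of Theorem 3.5 and Proposition 5.3

Let $\mu=l=1$ and $\mathbf z=A^\top\mathbf y$ with $\|\mathbf y\|_2=1$, so that every $\sigma_u(\mathbf y)$ equals $1$. Put $G(v)=J\Gamma(v/J)$ for $v\in[0,n]$. Then $G''=-1/G$, and at $v=nQ(t)$ we have $G'(v)=t$ and $G(v)=vt+n\Psi(t)$.

For $t\ge0$, let $N(t)$ count the entries with $|z_i|>t$, and let $r(t)=\sum_i(|z_i|-t)_+$. For every $v\in[0,n]$,
$$G(v)-t(v+J)-\sqrt{D(v+J)}\ \le\ r(t)\ \le\ G(N(t))-tN(t)+\sqrt{DN(t)}.\tag{11}$$
For the lower bound, apply (5) to $r(t)\ge\sum_u(\|\mathbf z_u\|_{(s)}-st)$ with $s=\lceil v/J\rceil$. For the upper bound, apply (5) to the entries above $t$ in each column, and then use the Jensen and Cauchy–Schwarz inequalities.

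*Proof of Theorem 3.5.* For $p=2$ the support is invariant under scaling, so we may take $\|\mathbf y\|_2=1$. We may also assume $\kappa\ge D$, since otherwise $7(\lambda D)^{1/4}>1$.

As $\Psi(1)>\frac18$, we have $\theta_*\ge1$. The Gaussian tail inequality $\Psi(t)\le Q(t)/t$ and the identity $n\Psi(\theta_*)=\kappa\theta_*$ give
$$N_*\ge\kappa\theta_*^2\ge\kappa\ge D\ge J,\qquad G(N_*)=(\kappa+N_*)\theta_* .$$
In particular, $v\mapsto(\kappa+v)\theta_*$ is the tangent line to $G$ at $N_*$.

The actual threshold satisfies $r(\theta)=\kappa\theta$. The lower bound in (11) with $v=N_*$ therefore yields
$$(\kappa+N_*+J)\theta\ge(\kappa+N_*)\theta_*-\sqrt{2DN_*}.$$
Since $J\theta_*\le\sqrt{DN_*}$, we obtain $\theta_*-\theta\le3\sqrt{D/N_*}$. With $\bar N=\max\{N,N_*\}$, the upper bound in (11) now gives
$$(\kappa+N)\theta_*-G(N)\le\sqrt{DN}+3(\kappa+N)\sqrt{D/N_*}\le7\bar N\sqrt{D/N_*}.$$
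By strong concavity, the left side is at least $(N-N_*)^2/(2G(\bar N))$. Also $G(\bar N)\le(\kappa+\bar N)\theta_*\le2\bar N\theta_*$. Hence
$$(N-N_*)^2\le28\bar N^2\theta_*\sqrt{D/N_*}\le28\bar N^2\sqrt{2\lambda D},$$
which proves the inequality.

If $\lambda n\to\infty$, then $\theta_*\to\infty$. The asymptotics $\Psi(t)\sim Q(t)/t$ and $\log Q(t)\sim-t^2/2$ give $N_*\sim\kappa\theta_*^2$ and $\theta_*^2\sim2\log(\lambda n)$. ∎

*Proof of Proposition 5.3.* After dividing by $\|\mathbf y\|_2$, the closed-form threshold is at most
$$\|\mathbf z\|_1/n\le t:=\sqrt{2/\pi}+\sqrt{D/n}<1,$$
by (5). Apply (11) with $v=nQ(t)$. Since $G\le n$,
$$\frac{(N(t)-v)^2}{2n}\le G(v)+t(N(t)-v)-G(N(t))\le4\sqrt{Dn}.$$
Thus $N(t)/n\ge Q(t)-3(D/n)^{1/4}$. Since $Q(\sqrt{2/\pi})>0.424$, this is at least $0.42$ when $D/n$ is small.

The lower bound in (11) also gives $r(t)\ge n\Psi(1)-3\sqrt{Dn}\ge n/10$ for small $D/n$. Hence $\|\mathcal X^{(k)}\|_1\ge\frac n{10}\|\mathcal Y^{(k)}\|_F$, so $\mathcal Z^{(k)}$ is bounded along any convergent subsequence of $\mathcal X^{(k)}$. The closed form is continuous. Every nonzero limit point is therefore its value at a nonzero point of $R(\mathcal A)$, and the same count applies. ∎

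## Appendix C. Proofs of Theorem 4.2 and Proposition 4.3

*Proof of Theorem 4.2.* Lemma 4.1 gives
$$g(\mathcal Y^{(k+1)})\le g(\mathcal Y^{(k)})-\eta\Big(1-\frac{\eta\Lambda}2\Big)\|\nabla_\tau g(\mathcal Y^{(k)})\|_F^2.\tag{12}$$
Since $f\le(\lambda nl+\frac12)\|\cdot\|_F^2$, its conjugate grows at least quadratically. By (6), $g$ is coercive. Thus (12) shows that the iterates are bounded and the steps tend to zero.

Under cyclic control, each block is visited once in every $M$ steps. Since $\nabla g$ is Lipschitz, it follows that $\nabla g(\mathcal Y^{(k)})\to0$. Convexity and boundedness give $g(\mathcal Y^{(k)})\to g(\hat{\mathcal Y})$, and (8) proves part 1.

For part 2, we use Nesterov's potential for coordinate descent [20],
$$V(\mathcal Y)=\frac\Lambda2\|\mathcal Y-\hat{\mathcal Y}\|_F^2+g(\mathcal Y)-g(\hat{\mathcal Y}).$$
Expanding the square and applying (12) with $\eta=1/\Lambda$ gives
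$$V(\mathcal Y^{(k+1)})\le V(\mathcal Y^{(k)})-\langle\nabla_\tau g(\mathcal Y^{(k)}),\mathcal Y^{(k)}-\hat{\mathcal Y}\rangle .$$
Let $\delta_k=\mathbb E\,g(\mathcal Y^{(k)})-g(\hat{\mathcal Y})$, which is nonincreasing by (12). Averaging over the blocks and using convexity, we get
$$\delta_k\le\mathbb EV(\mathcal Y^{(k)})\le V(0)-\frac1M\sum_{j<k}\delta_j\le V(0)-\frac kM\delta_k .$$
By (9), Theorem 3.4 and the inequalities $\lambda\Lambda\ge1$ and $\lambda N_l\ge1$,
$$2V(0)=\Lambda\|\hat{\mathcal Y}\|_F^2+2f(\hat{\mathcal X})\le\big(16\,l\lambda^2\Lambda N_l+2\lambda N_l+1\big)\|\hat{\mathcal X}\|_F^2\le K\|\hat{\mathcal X}\|_F^2 .$$
Part 2 follows from (8). ∎

*Proof of Proposition 4.3.* We have $A\mathcal X^{(k)}=\nabla g(\mathcal Y^{(k)})-\nabla g(0)$. Since $g$ is convex with $\Lambda$-Lipschitz gradient,
$$\langle\mathcal Y^{(k)},A\mathcal X^{(k)}\rangle\ge\Lambda^{-1}\|A\mathcal X^{(k)}\|_F^2\ge\eta\|A\mathcal X^{(k)}\|_F^2 .$$
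Put $b_k^2=\mathbb E\|\mathcal Y^{(k)}\|_F^2$. Then
$$\begin{aligned}b_{k+1}^2&=b_k^2+\frac{2\eta}M\mathbb E\langle\mathcal Y^{(k)},\mathcal B-A\mathcal X^{(k)}\rangle+\frac{\eta^2}M\mathbb E\|\mathcal B-A\mathcal X^{(k)}\|_F^2\\&\le b_k^2+\frac{2\eta}M\|\mathcal B\|_F\,b_k+\frac{2\eta^2}M\|\mathcal B\|_F^2 .\end{aligned}$$
By induction, $b_k\le\eta(1+2k/M)\|\mathcal B\|_F$. The claim follows from $\mathbb E\|A\mathcal X^{(k)}\|_F\le\Lambda b_k$. ∎
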